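# A Short Proof of the Dynamic Regret Bound for Online Min-Max Load Balancing with Risk-Averse Assistance

Claude

*Autonomous unpublished manuscript*

***Abstract*—In online min-max load balancing, a unit of work is divided among several workers in every round, and the system pays the largest of their costs. Wang and Liang proposed the algorithm DOLBIE for this problem and bounded its dynamic regret for non-decreasing Lipschitz costs. We give a short, self-contained proof of their bound under the same assumptions, for any number of workers and any step sizes in $(0,1]$ that obey the algorithm's rule. The original analysis follows the distance to a moving optimum. We follow only the sum of the squared loads, which is controlled by squaring and adding one elementary inequality per worker. The resulting bound is slightly stronger, since the path length of the optimal allocations no longer appears in it.**

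## I. Introduction

A synchronous parallel computation runs at the pace of its slowest worker, the *straggler*. When the workers' speeds change unpredictably, the work must be divided before its cost is known. DOLBIE (Distributed Online Load Balancing with rIsk-averse assistancE), due to Wang and Liang [1], handles this with a simple rule. Each non-straggler moves toward the largest load it could have carried without exceeding the straggler's cost, and the straggler keeps the remainder.

The main theorem of [1] bounds the dynamic regret of this rule for non-decreasing Lipschitz costs, which need not be convex. Its proof treats the update as an analogue of a gradient step. It establishes four properties of the allocations, combines them into an inner-product inequality, and then telescopes the squared distance to a minimizer that changes in every round.

We show that the minimizer does not have to be tracked. A round can have large regret only if the straggler holds a large load and then sheds a comparable multiple of the step size. This lowers the square of its load, while the square of any other load can rise only a little. Our contributions are as follows:

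- We prove the theorem of [1], under its original assumptions, from a single one-round inequality for the sum of the squared loads. The proof invokes no result of [1].
- The same argument replaces the term $(1+P_T)/\alpha_T$ in the bound by $1/(2\alpha_T)$, where $P_T$ is the path length of the minimizers and $\alpha_T$ is the last step size.

Section II reviews earlier work. Sections III and IV recall the problem and the algorithm. The proof is in Section V, and Section VI concludes.

## II. Related Work

### A. Online Min-Max Optimization

The model, the algorithm, and the bound (7) below are from [1], which contains the only earlier proof that we know of. The same authors gave a bound of similar form for DORA, a companion algorithm for decreasing costs [2]. We keep three ingredients of [1] and prove them again here: the regret is controlled by the straggler's excess load, the target load of a non-straggler is at least its current load and its optimal load, and the last step is the Cauchy–Schwarz inequality. The telescoping argument in [1] follows Zinkevich's analysis of online gradient descent [3], from which we also borrow summation by parts over non-increasing step sizes.

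### B. Quadratic Lyapunov Drift

Bounding each coordinate of the next state, squaring, and adding is a standard technique for queueing networks. See Tassiulas and Ephremides [4], the monograph [5], and, for a sample-path version in online optimization, Neely and Yu [6]. What is new here is the observation that this technique, applied directly to the loads, yields the bound of [1].

## III. Problem Formulation

There are $N\ge2$ workers and $T$ rounds. In round $t$, an allocation $\boldsymbol x_t=[x_{1,t},\dots,x_{N,t}]$ is chosen from the simplex
$$\mathcal F=\Big\{\boldsymbol x\in\mathbb R^N: x_i\ge0\ \text{for all } i,\ \ \sum_{i}x_i=1\Big\}.$$
Arbitrary non-decreasing local costs $f_{i,t}:[0,1]\to\mathbb R$ are then revealed, and the system pays
$$f_t(\boldsymbol x_t)=\max_i f_{i,t}(x_{i,t}).$$
The straggler $s_t$ is a worker attaining this maximum, with ties broken in any way.

## IV. The DOLBIE Algorithm

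### A. Load Update

The algorithm starts from any $\boldsymbol x_1\in\mathcal F$. After round $t$, each worker $i\ne s_t$ computes its target load
$$x'_{i,t}=\max\{x\in[0,1]: f_{i,t}(x)\le f_t(\boldsymbol x_t)\}. \tag{1}$$
The set contains $x_{i,t}$, and it is closed under Assumption 1 below. The new loads are
$$x_{i,t+1}=x_{i,t}+\alpha_t(x'_{i,t}-x_{i,t}),\qquad i\ne s_t, \tag{2}$$
$$x_{s_t,t+1}=x_{s_t,t}-\alpha_t\sum_{i\ne s_t}(x'_{i,t}-x_{i,t}). \tag{3}$$

### B. Step Sizes

The step sizes $\alpha_1,\dots,\alpha_T$ lie in $(0,1]$; if one of them were zero, the bound of [1] would be infinite. For $t<T$ they obey
$$\alpha_{t+1}\le\alpha_t,\qquad \alpha_{t+1}\,(N-2+x_{s_t,t+1})\le x_{s_t,t+1}. \tag{4}$$
This is the step-size rule of [1] with its denominator cleared. It covers both architectures considered there. In the fully-distributed one, $\alpha_t$ is the minimum of the workers' local step sizes, of which only the straggler's is updated, by the same rule.

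Every run satisfying (2)–(4) has $\boldsymbol x_1,\dots,\boldsymbol x_T\in\mathcal F$. Indeed, if $\boldsymbol x_t\in\mathcal F$ and $t<T$, the new loads sum to one and those of the non-stragglers lie in $[0,1]$. Hence $N-2+x_{s_t,t+1}=\sum_{i\ne s_t}(1-x_{i,t+1})\ge0$, and (4) gives $x_{s_t,t+1}\ge0$.

## V. Dynamic Regret Analysis

Fix any minimizers $\boldsymbol x_t^*\in\arg\min_{\boldsymbol x\in\mathcal F}f_t(\boldsymbol x)$, and let $\|\cdot\|$ be the Euclidean norm. The dynamic regret and the path length are
$$\mathrm{Reg}_T^{\mathrm d}=\sum_{t=1}^T\big(f_t(\boldsymbol x_t)-f_t(\boldsymbol x_t^*)\big),\qquad P_T=\sum_{t=2}^T\|\boldsymbol x_{t-1}^*-\boldsymbol x_t^*\|. \tag{5}$$

**Assumption 1** (Lipschitz)**.** *For all $i$ and $t$, and all $x,y\in[0,1]$, we have $|f_{i,t}(x)-f_{i,t}(y)|\le L|x-y|$.*

**Theorem 1.** *Let the local costs be non-decreasing and satisfy Assumption 1. Every run of DOLBIE with step sizes in $(0,1]$ obeying (4) satisfies*
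$$\mathrm{Reg}_T^{\mathrm d}\le L\sqrt{T\bigg(\frac1{2\alpha_T}+\sum_{t=1}^T\Big(\frac{N-1}{4}+\frac{N\alpha_t}{2}\Big)\bigg)}. \tag{6}$$
*In particular, since $P_T\ge0$, it satisfies the bound of [1, Theorem 1]:*
$$\mathrm{Reg}_T^{\mathrm d}\le\sqrt{TL^2\bigg(\frac1{\alpha_T}+\frac{P_T}{\alpha_T}+\sum_{t=1}^T\frac{\frac{N-1}{2}+N\alpha_t}{2}\bigg)}. \tag{7}$$

*Proof.* Let $d_t=\max\{x_{s_t,t}-x^*_{s_t,t},\,0\}$ be the straggler's excess load. Since $f_{s_t,t}$ is non-decreasing and Lipschitz,
$$f_t(\boldsymbol x_t)-f_t(\boldsymbol x_t^*)\le f_{s_t,t}(x_{s_t,t})-f_{s_t,t}(x^*_{s_t,t})\le Ld_t. \tag{8}$$
The allocation $\boldsymbol x_{T+1}$ is never played, so we redefine it to be $\boldsymbol 0$.

**Lemma 1.** *For $1\le t\le T$,*
$$d_t^2\le\frac{\|\boldsymbol x_t\|^2-\|\boldsymbol x_{t+1}\|^2}{2\alpha_t}+\frac{N-1}{4}+\frac{N\alpha_t}{2}. \tag{9}$$

***Proof of Lemma 1.*** We omit the subscript $t$ on $s,d,\alpha,x_i,x_i',x_i^*$. For $i\ne s$, both $x_i$ and $x_i^*$ belong to the set in (1), because $f_t(\boldsymbol x_t^*)\le f_t(\boldsymbol x_t)$. Thus $x_i'\ge\max\{x_i,x_i^*\}$, and as both allocations sum to one,
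$$\sum_{i\ne s}(x_i'-x_i)\ge\max\Big\{\sum_{i\ne s}(x_i^*-x_i),\,0\Big\}=d.$$
The updates (2) and (3) therefore give
$$0\le x_{s,t+1}\le x_s-\alpha d,\qquad 0\le x_{i,t+1}\le x_i+\alpha(1-x_i)\quad(i\ne s).$$
These also hold for $t=T$, since the upper bounds are non-negative. Squaring them, and using $0\le d\le x_s\le1$ and $x_i(1-x_i)\le\frac14$, we obtain
$$x_{s,t+1}^2\le x_s^2-2\alpha d^2+\alpha^2,\qquad x_{i,t+1}^2\le x_i^2+\frac\alpha2+\alpha^2\quad(i\ne s).$$
Adding these $N$ inequalities and dividing by $2\alpha$ gives (9). □

It remains to sum (9) over $t$. Write $1/\alpha_0=0$. Since $1/\alpha_t$ is non-decreasing and $\|\boldsymbol x_t\|^2\le1$,
$$\sum_{t=1}^T\frac{\|\boldsymbol x_t\|^2-\|\boldsymbol x_{t+1}\|^2}{\alpha_t}=\sum_{t=1}^T\Big(\frac1{\alpha_t}-\frac1{\alpha_{t-1}}\Big)\|\boldsymbol x_t\|^2\le\frac1{\alpha_T}.$$
Hence $\sum_t d_t^2\le\frac1{2\alpha_T}+\sum_t\big(\frac{N-1}4+\frac{N\alpha_t}2\big)$. By (8) and the Cauchy–Schwarz inequality, $\mathrm{Reg}_T^{\mathrm d}\le L\sum_t d_t\le L\sqrt{T\sum_t d_t^2}$, which proves (6). □

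We close with two remarks, neither of which is needed for the proof.

First, bounding the loads before squaring them avoids a faulty step in [1]. There the update is written as $\boldsymbol x_{t+1}=\boldsymbol x_t-\alpha_t\boldsymbol G_t$, and the estimate $\|\boldsymbol G_t\|^2\le N$ is used. This estimate can fail. Take $N=4$, equal loads, $f_{1,t}(x)=x$, and $f_{i,t}(x)=x/4$ for $i>1$. Then $\boldsymbol G_t=[\frac94,-\frac34,-\frac34,-\frac34]$, so $\|\boldsymbol G_t\|^2=\frac{27}4$. Theorem 1 shows that the bound stated in [1] is nevertheless correct.

Second, both (6) and (7) grow at least linearly in $T$. For $N\ge5$ their right-hand sides exceed $LT$, so they already follow from (8) and $d_t\le1$. Lemma 1 is needed only for $N\le4$, although it holds for every $N$. For $N=2$, the leading constant in (6) cannot be improved. In each round, give a worker with the larger load the cost $Lx$ and the other worker the cost $0$. The optimal cost is $0$, so the regret is at least $LT/2$. With the admissible step sizes $\alpha_t=T^{-1/2}$, the right-hand side of (6) is $\frac{LT}2\sqrt{1+6/\sqrt T}$.

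## VI. Conclusion

For non-decreasing Lipschitz costs, the dynamic regret bound of DOLBIE follows from one drift inequality for the sum of the squared loads. The optimal allocation is used only within a single round, so its movement between rounds enters neither the proof nor the bound.

## References

[1] J. Wang and B. Liang, "Distributed online min-max load balancing with risk-averse assistance," in *Proc. IEEE ICDCS*, 2023.

[2] J. Wang and B. Liang, "Gradient and projection free distributed online min-max resource optimization," in *Proc. Learning for Dynamics and Control Conference*, 2022, pp. 391–403. The bound referred to is Theorem 2 of arXiv:2112.03896.

[3] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

[4] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Transactions on Automatic Control*, vol. 37, no. 12, pp. 1936–1948, 1992.

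[5] L. Georgiadis, M. J. Neely, and L. Tassiulas, "Resource allocation and cross-layer control in wireless networks," *Foundations and Trends in Networking*, vol. 1, no. 1, pp. 1–144, 2006.

[6] M. J. Neely and H. Yu, "Online convex optimization with time-varying constraints," arXiv:1702.04783, 2017.
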